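# A Note on the Number of Aggregated Nodes Needed in Benders Decomposition for Euclidean Plant Location

Claude

*Autonomous unpublished manuscript*

In [18], Shapiro applies Benders' method to the capacitated plant location problem with the customers of each subproblem aggregated. He proves that if unit costs differ by at most $\delta$ within each aggregated set, and the method stops, then the error is at most $\delta$ times the total demand. This note determines how many sets are needed for a relative error $\varepsilon$ when unit costs are Euclidean distances in a fixed dimension $r\ge2$ and at most $k$ plants are open in the subproblem. Up to factors depending only on $r$, the answer is

$$S_2(k,\varepsilon)=\frac{k}{\varepsilon}\sqrt{\log\frac1\varepsilon},\qquad S_r(k,\varepsilon)=k\,\varepsilon^{-r/2}\quad\text{for } r\ge3 .$$

Theorem 1 gives partitions of this size for arbitrary customer locations and demands. With them, a variant of Shapiro's method always stops within a factor $1+\varepsilon$ of the optimum. Theorem 2 gives the matching lower bound for $k\ge3$ and small $\varepsilon$. It applies to partitions that are chosen before the capacities are known and are disaggregated in proportion to demand, as in [18].

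A priori aggregation bounds go back to Geoffrion [6] and Zipkin [19]; see [5] for a survey. If demand is spread evenly over a square and every customer is a candidate site, Shapiro's bound needs on the order of $k/\varepsilon^2$ sets to certify a relative error $\varepsilon$ in the transportation cost. For arbitrary demand, the best bound we know that is obtained by merging customers and is independent of their number is $O(k^2\varepsilon^{-r})$. It is due to Huang, Jiang and Vishnoi [12], who build on Har-Peled and Kushal [9]. Fiedler and Gritzmann [4] treat squared distances in a similar way. Prabhu, Schwiegelshohn and Shyam [14], following [15], show that weighted samples of size $k/\varepsilon^2$, up to logarithms, preserve capacitated costs in fixed dimension. A sample does not supply a partition, however. Our partitions are smaller than these samples for $r=2,3$, while for $r\ge5$ Theorem 2 shows that partitions require a higher power of $1/\varepsilon$.

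Let customer $j$ have location $z_j\in\mathbb R^r$ and demand $d_j>0$. Let plant $i$ have location $p_i$, capacity $K_i\ge 0$ and fixed cost $f_i\ge0$, and put $c_{ij}=|p_i-z_j|$. The problem, assumed feasible, is

$$\begin{aligned}R=\min\ &\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}+\sum_{i=1}^m f_iy_i\\ \text{s.t. }&\sum_i x_{ij}=d_j,\quad \sum_jx_{ij}\le K_iy_i,\quad x_{ij}\ge0,\quad y_i\in\{0,1\}.\end{aligned}\tag{1}$$

Any $u,v$ with $u_j-v_i\le c_{ij}$ and $v\ge0$ give a valid cut

$$\nu\ge\sum_j d_ju_j+\sum_i(f_i-K_iv_i)y_i.\tag{2}$$

The master problem minimizes $\nu$ over binary $y$ with $\sum_iK_iy_i\ge\sum_jd_j$, subject to the cuts found so far. The first cut has $u=v=0$. Let $V\le R$ be the value of the master problem, $\tilde y$ its solution, and $I$ the set of open plants.

Given a partition of the customers into sets $N_s$, define

$$\bar d_s=\sum_{j\in N_s}d_j,\qquad \bar c_{is}=\sum_{j\in N_s}d_jc_{ij}/\bar d_s,\qquad \bar z_s=\sum_{j\in N_s}d_jz_j/\bar d_s .$$

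We thus use the weighted costs of [6] and [19] where [18] uses minima. The aggregated subproblem is

$$\min\Big\{\sum_{i\in I}\sum_s\bar c_{is}w_{is}:\ \sum_{i\in I}w_{is}=\bar d_s,\ \sum_sw_{is}\le K_i,\ w\ge0\Big\}.\tag{3}$$

Its solution is disaggregated by

$$x_{ij}=w_{is}d_j/\bar d_s\qquad\text{for } j\in N_s .\tag{4}$$

From optimal capacity prices $q_i\ge0$ in (3), we form the cut (2) with

$$v_i=\frac{q_i}{1+\varepsilon}\ \ (i\in I),\qquad u_j=\min_{i\in I}(c_{ij}+v_i),\qquad v_i=\max_j(u_j-c_{ij})^+\ \ (i\notin I).\tag{5}$$

The method stops if $(V,\tilde y)$ satisfies this cut or if $\tilde y$ has occurred before. Otherwise the cut is added and the master problem is solved again.

For a partitioned set $J$ of customers, given $I$, prices $q$ and $\gamma\ge0$, define

$$E_\gamma(J)=\sum_s\bar d_s\min_{i\in I}(\bar c_{is}+q_i)-\sum_{j\in J}d_j\min_{i\in I}\big((1+\gamma)c_{ij}+q_i\big).$$

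This quantity is additive over disjoint sets and nonincreasing in $\gamma$. We write $E_\gamma$ when $J$ contains all customers.

**Lemma 1:** The method stops after finitely many iterations. If $E_\varepsilon\le0$ at every iteration, then the best solution found costs at most $(1+\varepsilon)V\le(1+\varepsilon)R$, where $V$ is the last master value.

**Proof:** The solution (4) meets every demand, and it has the same plant loads and the same cost as $w$. The vectors (5) satisfy $u_j-v_i\le c_{ij}$ and $v\ge0$. By duality and $E_\varepsilon\le0$, the value of (3) is

$$\sum_s\bar d_s\min_{i\in I}(\bar c_{is}+q_i)-\sum_{i\in I}K_iq_i\le(1+\varepsilon)\Big(\sum_jd_ju_j-\sum_{i\in I}K_iv_i\Big).$$

Since $f_i\ge0$, the cost of $(x,\tilde y)$ is at most $1+\varepsilon$ times the right side of the new cut at $\tilde y$. There are finitely many vectors $\tilde y$, so the method stops. When it does, $(V,\tilde y)$ satisfies a cut generated at $\tilde y$. ||

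We therefore seek one small partition with $E_\varepsilon\le0$ for all sets of at most $k$ plants and all prices. The next three lemmas produce partitions on which Jensen's inequality is nearly tight for all convex functions at once. From here on, $C$ denotes constants that depend only on $r$.

The first lemma adapts Dudley's packing argument [2]. For bounded $L$ it also follows from Bronshtein's entropy bound [1]. Its dependence on $L$ is what produces the square root in $S_2$.

**Lemma 2:** Let $L\ge1$, and let $J$ index $M$ points with $1\le|z_j|\le2^L$. Let $F_J$ be the compact convex set of vectors $(g(z_j)/|z_j|)_{j\in J}$, where $g$ is convex and 1-Lipschitz, $g(0)\le0$, and $g(z_j)\ge-|z_j|$ for $j\in J$. Then

$$(\operatorname{vol}F_J)^{1/M}\le C(\sqrt L/M)^{2/r}.$$

**Proof:** Fix $\phi\in F_J$ and $\delta>0$. Call $j$ *slack* if increasing $\phi_j$ alone by $\delta$ leaves the vector in $F_J$. We claim that at most $C\sqrt L\,\delta^{-r/2}$ indices are slack. There are none if $\delta>2$, so assume $\delta\le2$.

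For slack $j$, take a function realizing the increased vector, and let $\ell_j(z)=\langle e_j,z\rangle-b_j$ support it at $z_j$. Then $|e_j|\le1$, $|\ell_j(z_j)|\le|z_j|$ and $0\le b_j\le2^{L+1}$. For distinct slack $j,l$,

$$\ell_l(z_l)\ge\ell_j(z_l)+\delta|z_l|.$$

Divide the points into $2r$ classes according to the position and sign of a coordinate of largest absolute value. Within one class, after permuting and reflecting axes, $z_j=(\xi_j,1)/\rho_j$ with $\xi_j\in[-1,1]^{r-1}$ and $1\le\rho_j|z_j|\le\sqrt r$. Let $e_j'$ consist of the first $r-1$ coordinates of $e_j$, and put $h_j=\rho_j\ell_j(z_j)$. Multiplying the last inequality by $\rho_l$ gives

$$h_l\ge h_j+\langle e'_j,\xi_l-\xi_j\rangle-b_j(\rho_l-\rho_j)+\delta .$$

Cover $[-2,2]^{r-1}$ by $C\delta^{-(r-1)/2}$ balls of radius $\sqrt\delta$ centered in it. Consider the indices for which $\xi_j+e_j'$ lies in one ball, with center $x$. Put $H_j=h_j+\frac12|\xi_j-x|^2-\rho_j$ and $B_j=b_j+1$. Then $|H_j|\le C$, and

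$$\begin{aligned}H_l-H_j&\ge\delta+\langle\xi_j+e_j'-x,\xi_l-\xi_j\rangle+\tfrac12|\xi_l-\xi_j|^2-B_j(\rho_l-\rho_j)\\&\ge\delta/2-B_j(\rho_l-\rho_j).\end{aligned}$$

Number these indices $0,\dots,Q$ by nondecreasing $\rho_j$, and let $\Delta_j=H_{j-1}-H_j$. Using the inequality in both directions,

$$\delta/2+B_j(\rho_j-\rho_{j-1})\le\Delta_j\le B_{j-1}(\rho_j-\rho_{j-1}).$$

Hence $\Delta_j>0$ and $B_j/B_{j-1}\le1-\delta/(2\Delta_j)\le \exp(-\delta/(2\Delta_j))$. Since $1\le B_j\le2^{L+2}$, we get $\sum 1/\Delta_j\le CL/\delta$. Also $\sum\Delta_j\le C$. The Cauchy–Schwarz inequality gives $Q+1\le C\sqrt{L/\delta}$, and summing over balls and classes proves the claim.

Take $\delta_M=C(\sqrt L/M)^{2/r}$ so large that at most $M/2$ indices are slack for any $\phi$. The set of $\phi\in F_J$ for which $j$ is not slack meets each line parallel to axis $j$ in length at most $\delta_M$. Therefore

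$$\frac M2\operatorname{vol}F_J\le\delta_M\sum_{j\in J}\operatorname{vol}F_{J\setminus j},$$

where $\operatorname{vol}F_\emptyset=1$. By induction, $\operatorname{vol}F_J\le\prod_{t=1}^M2\delta_t$. The lemma follows from $M!\ge(M/e)^M$. ||

The next lemma is a partial coloring statement. Like the method of Eldan and Singh [3], it optimizes a linear objective for which most choices work.

**Lemma 3:** Let $F\subset\mathbb R^M$ be compact and convex with $0\in F$, and let $M'=\lceil M/10\rceil$. Suppose every projection of $F$ on $M'$ coordinates has volume less than $(t/2)^{M'}$, where $t>0$. Then some $\sigma\in[-1,1]^M$ has more than $M/100$ coordinates equal to $\pm1$ and satisfies $|\langle\sigma,\phi\rangle|\le tM$ for all $\phi\in F$.

**Proof:** The Rogers–Shephard inequality [16] gives $\operatorname{vol}(K-K)\le4^{M'}\operatorname{vol}K$ for compact convex $K\subset\mathbb R^{M'}$. So no projection of $F-F$ on $M'$ coordinates contains $[-t,t]^{M'}$.

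Call $s\in\{-1,1\}^M$ *matched* if some element of $F-F$ agrees with $ts$ outside a set $X$ of at most $M/100$ coordinates. Fix $X$. By convexity, the restrictions of the corresponding vectors $s$ to the complement of $X$ do not take all sign patterns on any $M'$ coordinates. By the Sauer–Shelah lemma [17], they number at most $\sum_{i<M'}\binom Mi\le2^{0.47M}$. There are at most $2^{0.09M}$ sets $X$, and at most $2^{0.01M}$ sign patterns on each. Hence some $s$ is not matched.

For this $s$, take a saddle point $(\sigma,\phi^*)$ of $\langle\sigma,ts-\phi\rangle$, maximized over $\sigma\in[-1,1]^M$ and minimized over $\phi\in F-F$. We have $|\sigma_j|=1$ whenever $\phi_j^*\ne ts_j$, which happens for more than $M/100$ indices. The saddle value is nonnegative, so $\langle\sigma,\phi\rangle\le tM$ on $F-F$. This set contains both $F$ and $-F$. ||

For a partitioned set $J$ and a convex function $g$, write

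$$G(g)=\sum_{j\in J}d_jg(z_j)-\sum_s\bar d_sg(\bar z_s)\ge0 .$$

When a point $a$ is specified, the *weight* of $J$ is $W(J)=\sum_{j\in J}d_j|z_j-a|$.

**Lemma 4:** (a) Let $L\ge1$, and suppose $0<\rho\le|z_j-a|\le2^L\rho$ for $j\in J$. For every integer $S\ge1$, there is a partition of $J$ into at most $S$ sets such that
$$G(g)\le C(\sqrt L/S)^{2/r}\,W(J)$$
for all convex 1-Lipschitz $g$.

(b) Let $r\ge3$, and suppose $J$ has diameter at most 1 and total demand 1. There is a partition of $J$ into at most $\lceil|J|/2\rceil$ sets such that
$$G(g)\le C|J|^{-2/r}\Big(\sum_jd_j|e_j|^2\Big)^{1/2}$$
for all convex $g$ and all subgradients $e_j$ of $g$ at $z_j$.

**Proof:** In (a), assume $a=0$ and $\rho=1$. In (b), translate so that $1\le|z_j|\le2$, and put $a=0$, $L=1$ and $S=\lceil|J|/2\rceil$. Let $W=W(J)$ and $\eta=(\sqrt L/S)^{2/r}W$. Call a convex function *tame* if it is 1-Lipschitz in case (a), or has subgradients with $\sum d_j|e_j|^2\le1$ in case (b). We need $G(g)\le C\eta$ for tame $g$.

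Let $S'=\lfloor S/(r+2)\rfloor$. If $S'<6$, a single set suffices, since it gives $G(g)\le2W$ in (a) and $G(g)\le\sum d_j|e_j|\le1$ in (b). So assume $S'\ge6$.

We first find demands $\omega_j\ge0$, at most $S'$ of them positive, with $\sum\omega_j=\sum d_j$ and

$$\Big|\sum_j(\omega_j-d_j)g(z_j)\Big|\le C\eta\qquad\text{for all tame }g.\tag{6}$$

We use repeated reweighting, as is customary in discrepancy theory [13]. Start with $\omega=d$. Each round will preserve $\sum\omega_j$ and $\sum\omega_j|z_j|$, at most double each $\omega_j$, and remove at least $1/2400$ of the support. In case (b) there are thus at most $C$ rounds, and $\omega_j\le Cd_j$ throughout.

Suppose the support has size $N>S'$, and put $\alpha_j=N\omega_j/W$. At least half of its points have $\alpha_j|z_j|\le2$. Choose three disjoint sets of $M=\lfloor N/6\rfloor\ge N/12$ such points. For each of the three, we exhibit a compact convex set $F\ni0$ that contains $(\alpha_jg(z_j))_j$ for every tame $g$, after a constant is added to $g$. Its projections on $M'=\lceil M/10\rceil$ coordinates will have volume at most $(C(\sqrt L/N)^{2/r})^{M'}$.

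In case (a), normalize $g(0)=0$ and multiply the coordinates of the set in Lemma 2 by $\alpha_j|z_j|\le2$.

In case (b), normalize $\min_{j\in J}g(z_j)=0$, so that $g(z_j)\le|e_j|$. Define $F$ using all convex $g$ for which there are subgradients $e_j$ and numbers $\kappa_j$ with

$$|e_j|\le\kappa_j,\qquad 0\le g(z_j)\le\kappa_j,\qquad \sum_{j\in J}d_j\kappa_j^2\le1 .$$

Fix $M'$ coordinates, and for each let $n_j\ge0$ be the least integer with $\kappa_j\le2^{n_j}$. Then $\sum\alpha_j4^{n_j}\le CM'$, and so $\prod\alpha_j4^{n_j}\le C^{M'}$. Fix such a pattern $(n_j)$, and suppose $M_i>0$ indices have $n_j=i$. If $g'$ is the maximum of the supporting affine functions at these points, then $g'/(3\cdot2^i)-1$ satisfies the conditions of Lemma 2. The values of $g$ at these points therefore lie in a set of volume at most $(C2^iM_i^{-2/r})^{M_i}$. Since $\sum_i2^{-i-1}\le1$, the weighted arithmetic–geometric mean inequality gives $\prod_i(M'/M_i)^{M_i}\le\prod_j2^{n_j+1}$. As $r\ge3$, the pattern contributes volume at most

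$$(CM'^{-2/r})^{M'}\prod_j\alpha_j2^{(1+2/r)n_j}\le(CM'^{-2/r})^{M'}\prod_j2^{-n_j/3}.$$

Summing over all patterns gives the required bound.

In either case, Lemma 3 now yields three vectors with disjoint supports. Some linear combination $\sigma$ of them, whose largest coefficient has absolute value 1, satisfies $\sum\sigma_j\omega_j=\sum\sigma_j\omega_j|z_j|=0$. After changing its sign if necessary, more than $M/200$ of its coordinates equal $-1$. Replace $\omega_j$ by $(1+\sigma_j)\omega_j$. This round has the properties promised, and it changes $\sum\omega_jg(z_j)$ by at most $C(\sqrt L/N)^{2/r}W$ for tame $g$. The values of $N$ decrease geometrically and exceed $S'$, so (6) follows.

Next we couple $d$ with $\omega$, using the duality behind the quantitative form of Strassen's theorem in [8]. Let $l$ range over the support of $\omega$, and consider $\pi\ge0$ with $\sum_l\pi_{jl}=d_j$ and $\sum_j\pi_{jl}=\omega_l$. Let $Z$ be the set of families $(\zeta_l)$ in $\mathbb R^r$ with $\max|\zeta_l|\le1$ in case (a), and with $\sum\omega_l|\zeta_l|^2\le1$ in case (b). For $\zeta\in Z$, transportation duality gives

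$$\min_\pi\sum_{j,l}\pi_{jl}\langle\zeta_l,z_l-z_j\rangle=\sum_l\omega_l\beta_l-\sum_jd_jg(z_j),\qquad g(z)=\max_l\big(\beta_l+\langle\zeta_l,z-z_l\rangle\big),$$

for some numbers $\beta_l$. By complementary slackness, $\sum_l\pi_{jl}\zeta_l/d_j$ is a subgradient of $g$ at $z_j$ when $\pi$ is optimal. Thus $g$ is tame in both cases. Since $\beta_l\le g(z_l)$, the minimum is at most $C\eta$ by (6). By the minimax theorem, a single $\pi$ satisfies

$$\sum_l\omega_l\langle\zeta_l,z_l-\hat z_l\rangle\le C\eta\quad\text{for all }\zeta\in Z,\qquad\text{where }\hat z_l=\sum_j\pi_{jl}z_j/\omega_l .$$

For any tame $g$, its subgradients at the $z_l$ form an element of $CZ$. Together with (6), this gives

$$\sum_jd_jg(z_j)\le\sum_l\omega_lg(\hat z_l)+C\eta.\tag{7}$$

Finally, replace $\pi$ by a vertex of the polytope of couplings with the same points $\hat z_l$. It has at most $|J|+(r+1)S'$ positive entries, so at most $(r+1)S'$ customers are divided among several $l$. Make these singletons, and group the others by their $l$. This gives at most $(r+2)S'\le S$ sets. Each $\hat z_l$ is the weighted mean of its group's centroid and its shares of the singletons. Hence $\sum\omega_lg(\hat z_l)\le\sum\bar d_sg(\bar z_s)$, and (7) completes the proof. ||

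These bounds also apply when $g$ is convex only on a convex set containing the customers, with subgradients taken relative to that set. Indeed, replacing $g$ by the maximum of its supporting affine functions at the $z_j$ can only increase $G(g)$.

We now return to plants. Suppose a function $\psi$ makes every $g_i(z)=\psi(z)-|z-p_i|$ convex, or more generally that $c_{ij}=\psi(z_j)-g_i(z_j)$ with $g_i$ convex. Put $g=\max_i(g_i-q_i)$. By Jensen's inequality,

$$\sum_s\bar d_s\min_i(\bar c_{is}+q_i)\le\sum_jd_j\psi(z_j)-\sum_s\bar d_sg(\bar z_s),\tag{8}$$

and consequently $E_0(J)\le G(g)$. The next two lemmas choose $\psi$. The *level* of a point $p$ about $a$ is $\lfloor\log_2|p-a|\rfloor$, taken as $-\infty$ if $p=a$.

**Lemma 5:** Suppose the customers in $J$ have levels in $[t_1,t_2]$ about $a$, and are partitioned so that $G(g)\le\eta$ for all convex 1-Lipschitz $g$. Let $t(i)$ be the integer in $[t_1,t_2]$ nearest to the level of $p_i$. Call plant $i$ *near* if $|p_i-z_j|<2^{t(i)-3}$ for some $j\in J$. Let $\Lambda$ be the number of near plants plus the number of distinct values $t(i)$. Then $E_0(J)\le C\Lambda\eta$.

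**Proof:** Take $a=0$, let $\chi_t(z)=(|z|^2+4^t)^{1/2}$, and put

$$\psi(z)=\sum_{i\text{ near}}|z-p_i|+600\sum_{t\in\{t(i):\,i\in I\}}\chi_t(z).$$

For near plants let $h_i(z)=|z-p_i|$. Then $\psi-h_i$ is convex.

For any other plant, scale so that $t(i)=0$. Let $h_i(z)=4|z-p_i|^2+\frac1{16}$ when $|z-p_i|<\frac18$, and $h_i(z)=|z-p_i|$ otherwise. This function is continuously differentiable, and $h_i(z_j)=c_{ij}$ on $J$. Write $\perp$ for the component orthogonal to a given line. Along that line,

$$\chi_0''=(1+|z^\perp|^2)/\chi_0^3,\qquad h_i''\le8 .$$

So $h_i''\le600\chi_0''$ where $|z|\le4$. If $4<|z|\le2^{t_2+1}$, then $t(i)<t_2$, so $|p_i|<2$ and $|z-p_i|\ge\chi_0/3$. There

$$h_i''=|(z-p_i)^\perp|^2/|z-p_i|^3\le27(2|z^\perp|^2+8)/\chi_0^3\le216\chi_0''.$$

Thus every $g_i=\psi-h_i$ is convex and $C\Lambda$-Lipschitz on the ball $|z|\le2^{t_2+1}$. Now apply (8). ||

For $r\ge3$, the error can also be made to decay as the levels of the plants move away from the level of the customers.

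**Lemma 6:** Let $r\ge3$. Suppose the customers in $J$ have level $t$ about $a$ and diameter at most $2^{t-2}$. Let $S\ge1$ be an integer and $\eta=S^{-2/r}$. There is a partition of $J$ into at most $S$ sets with the following two properties. First, $G(g)\le C\eta W(J)$ for all convex 1-Lipschitz $g$. Second, if $\gamma>0$, $P\ge8$, and every plant in $I$ has $|p_i-a|\le2^t/P$ or $|p_i-a|\ge2^{t+1}P$, then

$$E_\gamma(J)\le C\eta W(J)\Big(\frac1P+\sqrt{\frac{\eta}{\gamma P}}\Big).$$

**Proof:** Normalize to $a=0$, $t=0$ and total demand 1. Apply Lemma 4(b) repeatedly, each time replacing the sets by their centroids, until at most $S$ points remain. Let $\mu_0,\dots,\mu_T$ be the successive demand distributions. Their sizes decrease geometrically, so the coefficients in Lemma 4(b) sum to at most $C\eta$. This proves the first property.

Call the two kinds of plants *inner* and *outer*. The convex hull of the customers lies in $\frac34\le|z|\le2$. There, $|z|-|z-p_i|$ has gradient and Hessian of norm at most $C/P$ for inner plants, and $|z-p_i|$ has Hessian of norm at most $1/P$ for outer plants. Hence $\psi(z)=|z|+C|z|^2/P$ makes every $g_i=\psi-|z-p_i|$ convex on the hull. The gradient of $g_i$ has norm at most $C/P$ for inner plants and at most $C$ for outer plants.

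Let $g=\max_i(g_i-q_i)$. Let $\tilde g\le g$ be the same maximum with the outer terms lowered by $\gamma P$. Outer plants have $c_{ij}\ge P$, so (8) gives

$$E_\gamma(J)\le\int\tilde g\,d\mu_0-\int g\,d\mu_T .$$

We may assume the right side is positive. The integral of either function varies by at most $C\eta$ among the $\mu_h$, so $\int(g-\tilde g)\,d\mu_h\le C\eta$ for every $h$. Wherever an outer term attains the maximum in $\tilde g$, we have $g-\tilde g\ge\gamma P$. These points therefore have $\mu_h$-mass at most $C\eta/(\gamma P)$. At all other points $\tilde g$ has a subgradient of norm at most $C/P$. Using Lemma 4(b) for $\tilde g$ at each step,

$$E_\gamma(J)\le\int\tilde g\,d\mu_0-\int\tilde g\,d\mu_T\le C\eta\Big(\frac1{P^2}+\frac\eta{\gamma P}\Big)^{1/2}.\quad||$$

We can now state and prove the main result.

**Theorem 1:** Let $r\ge2$, $k\ge1$ and $0<\varepsilon\le\frac12$. Any finite set of customers in $\mathbb R^r$ has a partition into at most $CS_r(k,\varepsilon)$ sets such that $E_\varepsilon\le0$ for all sets of at most $k$ plants in $\mathbb R^r$ and all prices. The partition depends only on $k$, $\varepsilon$ and the customers' locations and demands.

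Suppose each iteration of the method (3)–(5) uses this partition for some $k$ at least the number of open plants. Then, for problem (1) with Euclidean unit costs and any capacities and nonnegative fixed costs, the method stops with a feasible solution of cost at most $(1+\varepsilon)V\le(1+\varepsilon)R$.

**Proof:** The second assertion follows from the first and Lemma 1. For the first, we arrange the customers in rings around a $k$-median solution, as in [10].

Let $\Phi$ be the minimum of $\sum d_j\operatorname{dist}(z_j,A)$ over sets $A$ of at most $k$ points. If $\Phi=0$, group the customers by location. Otherwise start from a minimizer $A$, and add customer locations one at a time as long as some addition lowers the sum by more than $\Phi/k$. At the end $|A|\le2k$. We call the points of $A$ *hubs*.

Order the hubs so that each is a farthest one from its predecessors [7]. Let $\lambda(a)$ be that distance, with $\lambda=\infty$ for the first hub. Distinct hubs satisfy $|a-a'|\ge\min(\lambda(a),\lambda(a'))$. For every $\rho>0$, each hub is at distance less than $\rho$ from a hub with $\lambda\ge\rho$.

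The customers located at any one hub form a set of the partition, with $E_0=0$. Assign every other customer $j$ to a hub $a$ with

$$\lambda(a)\ge\operatorname{dist}(z_j,A),\qquad|z_j-a|\le2\operatorname{dist}(z_j,A).\tag{9}$$

Its level and weight are measured about this hub, so the total weight is at most $2\Phi$. The *ring* $(a,t)$ consists of the customers of hub $a$ with level $t$. Let $t^*(a)$ be the highest occupied level. We consider only hubs with a nonempty ring, and only pairs $(a,t)$ with $t\le t^*(a)$. For these, (9) gives $\lambda(a)\ge2^{t-1}$. The hubs that occur with a given $t$ are therefore at least $2^{t-1}$ apart.

Divide each ring into at most $C$ *cells* of diameter at most $2^{t-2}$. Adding one customer of a cell to $A$ would save at least $2^{t-2}$ per unit of the cell's demand. So every cell has weight at most $8\Phi/k$.

Let $0<\gamma\le\frac12$, to be fixed at the end, and put $\tau=\gamma\Phi/k$ and $L=\lceil\log_2(8/\gamma)\rceil$. The partition has two parts.

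(i) If $r\ge3$, call a ring *heavy* when its weight exceeds $\tau$. If $r=2$, no ring is heavy. Partition each cell of a heavy ring by Lemma 6, taking $S=\lceil x\gamma^{-r/2}\rceil$ when the cell has weight $x\Phi/k$. There are at most $Ck/\gamma$ such cells, so this uses at most $Ck\gamma^{-r/2}$ sets. Since $x\le8$ and $r\ge3$, each cell satisfies

$$\eta W\le x^{1-2/r}\tau\le8\tau,\qquad \eta W\sqrt{\eta/\gamma}\le x^{1-3/r}\tau\le8\tau.\tag{10}$$

(ii) Remove the customers of heavy rings. For each hub, scan upward from the lowest occupied level to $t^*(a)$, closing a *block* as soon as it has at least $L$ levels and weight at least $\tau$. The last block ends at $t^*(a)$. There are at most $2k/\gamma+2k$ blocks. In a block $B$, the customers below the top $L$ levels have weight less than $\tau$, and we make them one set. The remaining customers form the *head*. Partition the head by Lemma 4(a) with $S=\lceil\sqrt L\,(W(B)/\tau)^{r/2}\rceil$, so that $G(g)\le C\tau$ for convex 1-Lipschitz $g$.

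If $r\ge3$, then $W(B)\le L\tau$. For every $r\ge2$, part (ii) therefore uses at most $CL^{(r-1)/2}k/\gamma$ sets. The whole partition has at most $CS_r(k,\gamma)$ sets.

Now fix at most $k$ plants and their prices. Call $(i,a,t)$ *close* if $|p_i-a|\le3\cdot2^t$ and $\operatorname{dist}(p_i,A)\ge2^{t-2}$. For each plant this allows at most four values of $t$ and, by separation, at most $C$ hubs for each value. So there are at most $Ck$ close triples.

Call $(a,t)$ *marked* if $t=t^*(a)$ or some plant has level $t$ about $a$. There are also at most $Ck$ marked pairs. To see this, suppose $p_i$ has level $t$ and $(i,a,t)$ is not close. Then $\operatorname{dist}(p_i,A)<2^{t-2}$, so some hub $a'$ has $\lambda(a')\ge2^{t-2}$ and $|p_i-a'|<2^{t-1}$. We have $a'\ne a$ and $|a-a'|\le3\cdot2^t$. Charge the pair to whichever hub $b\in\{a,a'\}$ has the smaller $\lambda$. Then $2^{t-2}\le\lambda(b)\le3\cdot2^t$ and $|a-b|\le3\cdot2^t$, so each hub is charged at most $C$ times.

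Suppose plant $i$ is near a head or a cell in the sense of Lemma 5, through customer $j$, and write $\rho=2^{t(i)}$. Either $|p_i-a|<2\rho$, or $t(i)=t_2$ and $|z_j-a|<2\rho$. In both cases $|p_i-a|\le3\rho$. Likewise, either $|p_i-a|\ge\rho$ or $t(i)=t_1$, and in both cases $|z_j-a|\ge7\rho/8$. By (9), $\operatorname{dist}(p_i,A)\ge7\rho/16-\rho/8\ge\rho/4$. Thus $(i,a,t(i))$ is close. Moreover, all but two of the values $t(i)$ are marked. Each pair $(a,t)$ belongs to at most one head and $C$ cells. We conclude that

$$\textstyle\sum\Lambda=O(k)\quad\text{over any collection of }O(k)\text{ heads and cells},\tag{11}$$

with constants depending only on $r$.

Consider a heavy ring $(a,t)$, and let $\ell$ be the distance from $t$ to the nearest marked level of $a$. There are at most $Ck$ rings for each value of $\ell$. Those with $\ell\le3$ contribute at most $Ck\tau$ to $E_\gamma$, by Lemma 5, (10) and (11). If $\ell\ge4$, then $t+\ell\le t^*(a)$, so no plant has a level strictly between $t-\ell$ and $t+\ell$. Lemma 6 with $P=2^{\ell-1}$ and (10) bound the ring's contribution by $C\tau2^{-\ell/2}$. Summing over $\ell$, the heavy rings contribute at most $Ck\tau$.

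Call a block with levels $[t_1,t_2]$ *active* if some plant has a level in $[t_1-L,t_2+L]$ about its hub. Such a block is within $L$ of a marked level, namely that plant's level or $t^*(a)$. At most four blocks are within $L$ of a given marked level, so at most $Ck$ blocks are active. Their heads contribute at most $Ck\tau$, by Lemma 5 and (11). The single set $J$ below a head has $E_0(J)\le2W(J)<2\tau$, because $c_{ij}$ differs from $|p_i-a|$ by at most $|z_j-a|$. So the active blocks contribute at most $Ck\tau$.

For an inactive block $B$, put $\rho=2^{t_2+1}$. Every plant is either *inner*, with $2|p_i-a|\le\gamma|z_j-a|$ for all $j\in B$, or *outer*, with $\gamma c_{ij}\ge4\rho$ for all $j\in B$. Let $\theta_i=|p_i-a|+q_i$, so that $|c_{ij}+q_i-\theta_i|\le\rho$. Add $2\rho$ to $\theta_i$ for the outer plants only, and let $i^*$ minimize the resulting numbers. We claim that

$$c_{i^*j}+q_{i^*}\le(1+\gamma)c_{ij}+q_i+\gamma|z_j-a|\qquad\text{for all } i\in I,\ j\in B.$$

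There are three cases.

- If $i$ is outer, the left side is at most $\theta_i+3\rho\le c_{ij}+q_i+4\rho$.
- If $i$ is inner and $i^*$ is outer, it is at most $\theta_i-\rho\le c_{ij}+q_i$.
- If both are inner, it is at most $\theta_i+|z_j-a|\le c_{ij}+q_i+2|p_i-a|$.

This proves the claim. Using $i^*$ for every set in $B$ gives $E_\gamma(B)\le\gamma W(B)$.

Altogether $E_\gamma\le Ck\tau+2\gamma\Phi\le C_1\gamma\Phi$, where $C_1$ depends only on $r$. Since $\Phi\le\sum_jd_j\min_{i\in I}c_{ij}$, the choice $\gamma=\varepsilon/(1+C_1)$ gives

$$E_\varepsilon\le E_\gamma-C_1\gamma\sum_jd_j\min_{i\in I}c_{ij}\le0.\quad||$$

The sizes in Theorem 1 cannot be reduced by more than a constant factor, whatever aggregated costs and cuts are used. The construction below spreads demand over geometrically growing scales, a device used for coresets on the line in [11].

**Theorem 2:** For each $r\ge2$ there are $c,\varepsilon_0>0$ with the following property. For $k\ge3$ and $0<\varepsilon\le\varepsilon_0$, there are customers and candidate sites in $\mathbb R^r$ such that, for every partition into at most $cS_r(k,\varepsilon)$ sets, some choice of capacities makes every feasible solution of the form (4) cost more than $(1+\varepsilon)R$. The problem is feasible, its fixed costs are zero, and at most $k$ capacities are positive.

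**Proof:** Take integers $L\ge1$ and $\beta\ge\max(2,\sqrt L)$. Put $M=\lceil\beta\sqrt L\rceil\ge L$ and $P=2^{L+1}$. Consider the rays from 0 through the points $(\xi/(\beta\sqrt r),1)$, where $\xi\in\{1,\dots,\beta\}^{r-1}$. They make angles of at most $45^\circ$ with the last unit vector $e$. On these rays, for $|z|\le P$, we have $|z-Pe|\le P$, and hence

$$|z|\le\phi(z)\le2|z|,\qquad\text{where }\phi(z)=|z|+P-|z-Pe| .$$

Let $\phi_l=2^{1+lL/M}$. On each ray, for $l=1,\dots,M$, place a customer at a point with $\phi(z)=\phi_l$ and $1\le|z|\le P$. Such points exist by continuity. These customers form a *layer*. A *town* consists of $P$ layers, magnified about 0 by the factors $(8P)^b$ for $b=1,\dots,P$. The customer at $z$ has demand $1/|z|$.

A *test* selects one layer and places plants with prices $q_i$. We describe it in the units of that layer, so that earlier layers lie in $|z|\le\frac18$. Every test has a plant at 0 with price 0. A customer *prefers* a plant minimizing $c_{ij}+q_i$, with ties resolved in favor of the plant at 0 when possible. Its *regret* at plant $i$ is $d_j$ times the excess of $c_{ij}+q_i$ over this minimum. The *loss* of two customers is the least sum of their regrets at a common plant.

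A *radial* test, indexed by $l\in\{1,\dots,M\}$, adds a plant at $Pe$ with price $T-P$, where $T=(\phi_{l-1}+\phi_l)/2$. The priced cost at 0 minus that at $Pe$ is $\phi(z)-T$. Customers with index $l$ in this layer prefer $Pe$. Those with smaller index or in earlier layers prefer 0. A pair with one customer of each kind has loss at least

$$\frac{\phi_l-\phi_{l-1}}{2\phi_l}=\frac{1-2^{-L/M}}2\ge\frac L{4M}.$$

An *angular* test, indexed by $1\le h<r$ and $1\le l<\beta$, adds plants at $\pm Pe'$ with price $\frac14-P$. Here $e'$ is a unit normal to the hyperplane $z^{(h)}=(l+\frac12)z^{(r)}/(\beta\sqrt r)$. For a customer of the selected layer, the distances to these two plants differ by at least $|\langle z,e'\rangle|\ge|z|/(4\beta\sqrt r)$. The nearer one has priced cost at most

$$\sqrt{P^2+|z|^2}-P+\tfrac14\le\tfrac34|z| .$$

So two customers of this layer on opposite sides of the hyperplane have loss at least $1/(4\beta\sqrt r)$. Customers of earlier layers prefer 0, since $\frac14-|z|\ge|z|$ for them.

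Take $\lfloor k/3\rfloor$ translated towns, and apply each test in all of them at once. The candidate sites are the sites of all tests. Place the towns so far apart that every regret at a plant of another town is at least 1. The number of customers is

$$n=\lfloor k/3\rfloor PM\beta^{r-1}\ge kP\sqrt L\,\beta^r/5 .$$

In any test, serving all customers from their preferred plants costs at most $4n$. Indeed, each of the $n/P$ customers in the selected layers costs at most $2P$, and every other customer costs at most 2.

Choose a test at random: radial or angular with equal probability, and uniformly within its kind. Two customers of one town that differ in layer or index are separated by a radial test as above. Any other two in that town are separated by an angular test. Every pair therefore has expected loss at least

$$\min\Big(\frac{L}{8PM^2},\ \frac1{8Pr^{3/2}\beta^2}\Big)\ge\frac{c_1}{P\beta^2},$$

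where $c_1>0$ depends only on $r$. A partition into at most $n/2$ sets contains at least $n/4$ disjoint pairs, each lying within one set. For some test, their total loss is at least $c_1n/(4P\beta^2)$.

Give each plant of this test a capacity equal to the demand that prefers it, and give all other sites capacity zero. Every feasible solution uses all the capacity. Its cost therefore exceeds that of the preferred assignment by the sum of the regrets, weighted by $x_{ij}/d_j$. In particular the preferred assignment is optimal, and $R\le4n$. Under (4), two customers in one set have the same fractions $x_{ij}/d_j$. So every solution of that form costs at least

$$\Big(1+\frac{c_1}{16P\beta^2}\Big)R .$$

Take $L=1$ if $r\ge3$, and $L=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$ if $r=2$. Let $\beta$ be the largest integer with $c_1/(16P\beta^2)>\varepsilon$. For small $\varepsilon$, $\beta$ has order $(P\varepsilon)^{-1/2}$ and is at least $\max(2,\sqrt L)$. Then $n/2$ is at least a constant times $kP^{1-r/2}\sqrt L\,\varepsilon^{-r/2}$, which has the order of $S_r(k,\varepsilon)$. ||

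Theorem 2 concerns a priori aggregation, and some restriction of this kind is necessary. Once the unaggregated subproblem has been solved, a basic solution yields an exact aggregation with fewer than $2k$ sets. The purpose of Theorem 1 is to avoid solving that subproblem at any iteration.

Theorem 1 remains true if a nonnegative unit production cost is added at each plant, since such costs can be absorbed in the prices. Its proof also works with any constant-factor approximate $k$-median solution in place of the optimal one. Unlike Shapiro's additive bound, it does not cover arbitrary cost matrices. We have not tried to make the constants small, and we claim no bound on the number of Benders iterations beyond finiteness.
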